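# Adversarially Trained Linear Features Suffice for Robust Learning of Multi-Index Models in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-index model, the label depends on an input in $\mathbb R^p$ only through $r$ hidden directions. Mousavi-Hosseini, Javanmard and Erdogdu showed that these directions remain an optimal representation under $\ell_2$ attacks, and left open what happens under other attacks, such as $\ell_\infty$. We answer this question for Gaussian inputs. For every norm, radius and accuracy $\alpha$, we construct a linear representation on which the adversarial Bayes risk can be reached up to $\alpha$. Its dimension is bounded in terms of $r$ and $\alpha$ alone, and it serves all link functions at once. The construction iterates an idea from robust transfer learning: adversarially train linear classifiers on simple source tasks and take their span. For $\ell_\infty$ attacks, over a model class that also contains Gaussian mixtures, the optimal dimension is $\alpha^{-\Theta(r)}$ when $r\ge3$ and $\alpha$ is small. We also show that the independence assumption which suffices for $\ell_2$ attacks does not suffice for $\ell_\infty$ attacks.

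## 1 Introduction

Multi-index models are a standard setting for the theory of feature learning. The label $y$ depends on $x\in\mathbb R^p$ only through its projection on an $r$-dimensional subspace $U$. Once $U$ is found, the remaining problem does not involve $p$. Mousavi-Hosseini, Javanmard and Erdogdu [1] proved that this picture survives $\ell_2$-bounded attacks: under squared loss, some optimal robust predictor depends only on the projection on $U$. They left open the optimal low-dimensional representations for stronger attacks such as $\ell_\infty$, and the consequences for sample complexity.

The subspace $U$ is no longer the answer. Let $x\sim\mathcal N(0,I_p)$ and $y=\operatorname{sign}\langle e_1+w,x\rangle$, where $w$ is the constant unit vector on coordinates $2,\dots,p$. An $\ell_\infty$ attack of radius $p^{-1/4}$ can erase the projection on $U$ with high probability, while $\operatorname{sign}(x_1)$ keeps robust error $1/4+o(1)$. For a nonlinear link, the useful direction may change from one input to another, so it is unclear whether any bounded number of directions is enough.

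Our starting point is the analysis of robust transfer learning by Deng, Zhang, Vodrahalli, Kawaguchi and Zou [2]. They observe that adversarial training of a linear classifier thresholds the class mean, and they extract a representation from the thresholded vectors of many source tasks. We apply this operation to artificial source tasks with means in $U$, and then repeat it on the enlarged subspace.

Our **first contribution** is a representation theorem for every norm (Theorem 1). After a bounded number of rounds, the resulting subspace supports a nearly Bayes-optimal robust predictor for every link function. The dimension bound is independent of $p$, the norm and the radius. The link needs no regularity.

Our **second contribution** determines the dimension needed for $\ell_\infty$ attacks, up to a constant in the exponent (Theorems 2 and 3). We also show that, once $U$ has been estimated, the number of additional labels does not depend on $p$ (Corollary 1).

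Our **third contribution** is a technical tool (Lemma 1). For Gaussian inputs and arbitrary labels, intersecting the attack set with a Euclidean ball of constant radius barely changes the adversarial Bayes risk.

**Related Work.** The closest result is Theorem 1 of [1]. It averages a predictor over $U^\perp$, which works because orthogonal projections map the $\ell_2$ ball into itself. We borrow this averaging step and must replace that invariance. For two Gaussian classes, the optimal robust classifier is linear for every norm [3, 4]; see also [5]. Our lower bound uses this calculation. Functions that are Lipschitz in $\ell_\infty$ can be approximated by functions of few coordinates [6], but such bounds degenerate as the radius tends to zero. Ours cover all radii, including $p^{-1/2}$. Dimension reduction of a similar flavor is known for Gaussian noise stability [7].

The link between adversarial risk and optimal transport comes from [3, 8]. Our transport argument adapts displacement convexity [9], in its form for general convex costs [10]. We also use a Gaussian version of the Kneser–Stachó bound for parallel sets [11], which Jog [12] applied to robust risk. Averaging over groups of similar coordinates is a classical device from Banach space theory [13].

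## 2 Preliminaries and model setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B$ for the Euclidean unit ball. For a subspace $V$, $P_V$ is the orthogonal projection and $\gamma_V$ is the standard Gaussian measure. We drop the subscript when it is clear, and also use $\gamma$ for the density. The matrix $B\in\mathbb R^{p\times r}$ has orthonormal columns spanning $U$, and $P_\perp=I-P_U$. A *body* is a compact, convex, origin-symmetric set with nonempty interior. The letters $c,C$ denote positive universal constants.

**Data generating processes.**

**Assumption 1.** The vector $P_\perp x$ has law $\gamma_{U^\perp}$ and is independent of $(P_Ux,y)$. The vector $P_Ux$ has a density $\rho$ with respect to $\gamma_U$, and $\int\rho^2\,d\gamma_U\le M^2$.

Every multi-index model with $x\sim\mathcal N(0,I_p)$ satisfies this with $M=1$. The model $x=y\mu+\mathcal N(0,I_p)$ with uniform $y=\pm1$ and $\mu\in U$, which is the Gaussian case of [2], satisfies it with $M^2=\cosh\|\mu\|^2$.

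**Loss functions.** A *predictor* is a continuous function with values in $[-1,1]$.

**Assumption 2.** The loss $\ell(t,y)\in[0,1]$ is convex and $1$-Lipschitz in $t\in[-1,1]$.

The main examples are the squared loss $(t-y)^2/4$ and the linear loss $(1-yt)/2$. For $y=\pm1$, the adversarial linear loss of $f$ equals the adversarial classification error of $\operatorname{sign}(f-s)$, averaged over uniform $s\in[-1,1]$.

**Problem setup.** The attacker chooses $\delta$ in a body $K$, that is, in a ball of an arbitrary norm. The adversarial risk of a predictor $f$ and the excess risk of a subspace $W$ are
$$L_K(f)=\mathbb E\max_{\delta\in K}\ell(f(x+\delta),y),\qquad \mathcal E(W)=\inf_h L_K(h\circ P_W)-\inf_f L_K(f).$$

Given an accuracy $\alpha\in(0,1)$, we fix
$$R=2\sqrt{\log(4M/\alpha)},\qquad \eta=\Big(\frac{\alpha}{12R+8M\sqrt r}\Big)^4 .$$

Since the link may vary arbitrarily fast, errors inside $U$ must be measured relative to the size of the attack. Let $\Gamma=P_U(K\cap2R\mathbb B)$. John's ellipsoid theorem gives $A\in\mathbb R^{p\times r}$, with column space $U$, such that
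$$\{u\in U:\|A^\top u\|\le1\}\subseteq\Gamma\subseteq\{u\in U:\|A^\top u\|\le\sqrt r\}.$$
Define $\langle v,v'\rangle_A=\langle A^\top v,A^\top v'\rangle+\langle P_\perp v,P_\perp v'\rangle$, with norm $\|\cdot\|_A$ and distance $\operatorname{dist}_A$. The following facts are immediate.

- **(F1)** $\|v\|\le2R\|v\|_A$, and the two norms agree on $U^\perp$. If $V\supseteq U$, then $P_V$ is orthogonal for both inner products.
- **(F2)** If $\|v\|_A\le\eta$, then $P_Uv\in\eta\Gamma$ and $\|P_\perp v\|\le\eta$.
- **(F3)** If $\delta\in K$, then $\|A^\top\delta\|\le\sqrt r\max\{1,\|\delta\|/(2R)\}$.

## 3 Adversarial Training Yields Low-Dimensional Robust Representations

We first give the general algorithm and the two lemmas behind it. We then treat arbitrary norms, and finally obtain upper and lower bounds for $\ell_\infty$. All proofs are in the appendix.

### 3.1 Representation learning algorithm

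For a source task $x=y\mu+\text{noise}$, population adversarial training with the linear loss, written in the inner product $\langle\cdot,\cdot\rangle_A$, returns
$$\beta^{adv}(\mu)\in\operatorname*{argmin}_{\|\beta\|_A\le1}\ \max_{\delta\in K}\ -\langle\beta,\mu+\delta\rangle_A .$$
This is the normalized residual of $\mu$ after projection onto $K$, and we take it to be zero if $\mu\in K$. It generalizes the thresholding rules in [2]. The optimal value is $-\operatorname{dist}_A(\mu,K)$, so
$$\operatorname{dist}_A(\mu,K)\le\langle\beta^{adv}(\mu),\mu-\delta\rangle_A\qquad\text{for all }\delta\in K.\tag{1}$$

> **Algorithm 1: Iterated adversarial learning of linear features**
>
> **Input:** $U,K,M,\alpha$.
>
> Step 1: Set $V_0=U$ and $J=\lceil4R^2/\eta^2\rceil$.
>
> Step 2: For $j=0,\dots,J-1$, take a smallest $(\eta/4)$-net $\mathcal N_j$ of $\{\mu\in V_j:\|\mu\|_A\le7R\sqrt r\}$ in the norm $\|\cdot\|_A$, and set
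> $$V_{j+1}=V_j+\operatorname{span}\{\beta^{adv}(\mu):\mu\in\mathcal N_j\}.$$
>
> **Return** $W=V_J$.

A bounded family of source tasks can only account for bounded perturbations. The first lemma shows that these are the only ones that matter.

**Lemma 1 (Long perturbations add little).** *Let $x$ have density $\rho$ with respect to the standard Gaussian measure on a Euclidean space, with $\int\rho^2d\gamma\le M^2$. Let $y$ depend on $x$ arbitrarily. Under Assumption 2, for every body $K$ and every $R>0$,*
$$\inf_fL_K(f)\le\inf_fL_{K\cap R\mathbb B}(f)+\sqrt2\,Me^{-R^2/4}.$$

The second lemma replaces the invariance $P_UK\subseteq K$ used in [1] by approximate invariance under a low-rank contraction.

**Lemma 2 (A criterion for near-optimality).** *Suppose Assumptions 1 and 2 hold. Let $W\supseteq U$, and let $T$ be a symmetric matrix with $P_U\preceq T\preceq P_W$. If*
$$\operatorname{dist}_A(T\delta,K)\le\eta\qquad\text{for all }\delta\in K\text{ with }\|P_W\delta\|\le R,\tag{2}$$
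*then $\mathcal E(W)\le\alpha$.*

### 3.2 How iterated adversarial training handles every norm

**Theorem 1.** *For every $p$, $U$ and body $K$, the output of Algorithm 1 satisfies $\mathcal E(W)\le\alpha$, simultaneously for all distributions and losses obeying Assumptions 1 and 2. Moreover, $\dim W\le m_J$, where*
$$m_0=r,\qquad m_{j+1}=m_j+(1+56R\sqrt r/\eta)^{m_j}.$$
*In particular, the bound depends only on $r$, $M$ and $\alpha$.*

The mechanism is as follows. If projecting an attack $\delta$ onto $V_j$ moves it far from $K$, then an adversarially trained classifier detects this. That classifier lies in $V_{j+1}$, so $\delta$ has a large component in $V_{j+1}\cap V_j^\perp$. A bounded vector can have only a few large orthogonal components. Hence the average of the projections $P_{V_j}$ satisfies (2).

**Remark 1.** (i) The algorithm never sees the link, so one representation transfers to every target task with hidden subspace $U$.

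(ii) Whitening maps bodies to bodies. Theorem 1 therefore covers $x\sim\mathcal N(0,\Sigma)$ for every $\Sigma\succ0$, with no dependence on the condition number.

(iii) Unbounded responses can be clipped. Take the loss $(t-y)^2$, real-valued predictors and $\mathbb Ey^4\le1$. Clipping $y$ at $\pm b$ changes $L_K(f)^{1/2}$ by at most $1/b$, after which clipping $f$ can only help. Rescaling and taking $b=\alpha^{-1/4}$ shows that $W$ loses at most $4\alpha^{1/4}$ in root adversarial risk.

### 3.3 How many features $\ell_\infty$ robustness requires

For $K=[-\varepsilon,\varepsilon]^p$, one round of thresholding, grouping and singular value decomposition can replace the iteration. Let $a_1,\dots,a_p$ be the rows of $A$, and write $A_I$ for the submatrix with rows in $I$.

> **Algorithm 2: Thresholded features for $\ell_\infty$ attacks**
>
> **Input:** $U,\varepsilon,M,\alpha$. Set $\lambda=\eta/(7R^2)$.
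>
> Step 1: Split the coordinates into $I_1=\{l:\|a_l\|>r^2\varepsilon/\lambda^2\}$, $I_3=\{l:\|a_l\|\le\lambda\varepsilon/R\}$ and the remainder $I_2$.
>
> Step 2: Partition $I_2$ into as few groups as possible, so that the rows in each group have diameter at most $\lambda^2\varepsilon/(r^2R)$.
>
> Step 3: Form a block-diagonal orthogonal projection $Q$. On $I_1$ it projects onto the column space of $A_{I_1}$. On $I_2$ it averages within groups. On $I_3$ it projects onto the left singular vectors of $A_{I_3}$ with singular value above $\lambda$.
>
> **Return** $W=U+\operatorname{range}(Q)$.

**Theorem 2.** *For every $p$, $U$ and $\varepsilon>0$, the output of Algorithm 2 satisfies $\mathcal E(W)\le\alpha$, simultaneously for all distributions and losses obeying Assumptions 1 and 2, and*
$$\dim W\le(CMr/\alpha)^{Cr}.$$

The next result shows that an exponent of order $r$ is necessary, even if the representation is tailored to the link.

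**Theorem 3.** *Let $r\ge3$ and $k\ge2$ be integers, and take the linear or squared loss. For all sufficiently large $p$, there is a binary-label distribution satisfying Assumption 1 with $M=2$ such that, for $\ell_\infty$ attacks of radius $\varepsilon=(p-1)^{-1/2}$, every subspace $W$ satisfies*
$$\dim W\le k^{r-2}/2\quad\Longrightarrow\quad\mathcal E(W)\ge c\,r^{-4}k^{-8}.$$
*Consequently, for $M=2$ and $\alpha\le c'r^{-5}$ with $c'$ universal, the worst-case dimension needed for excess risk $\alpha$ is $\alpha^{-\Theta(r)}$.*

The $\ell_2$ theorem of [1] only needs $P_\perp x$ to be independent of $(P_Ux,y)$. For $\ell_\infty$, a further assumption on $P_\perp x$ is unavoidable.

**Proposition 1.** *For arbitrarily large $p$, there is a model with $r=1$, $B^\top x\sim\mathcal N(0,1)$, $y=\operatorname{sign}(B^\top x)$ and $P_\perp x$ independent of $B^\top x$, with the following property. For a suitable $\ell_\infty$ radius and the linear or squared loss, every $W$ with $\dim W\le cp$ has $\mathcal E(W)\ge1/8$.*

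**$\ell_\infty$ attacks v.s. $\ell_2$ attacks:** Under $\ell_2$ attacks, $r$ features are exactly optimal. Under $\ell_\infty$ attacks with $r\ge3$, no number of features depending only on $r$ is exactly optimal over our model class. Polynomially many in $1/\alpha$ are necessary and sufficient for accuracy $\alpha$.

## 4 Pseudo-Labeling and Sample Complexity

As in [1], suppose a standard feature learner has produced an orthonormal estimate $\hat B$ of $B$. We measure its error by $\|\sin\Theta(\hat B,B)\|_F$, where $\Theta$ lists the principal angles. We estimate the link in $r$ dimensions, use it to pseudo-label Gaussian inputs, and train robustly on the representation.

> **Algorithm 3: Robust fine-tuning with pseudo-labels**
>
> **Input:** $\hat B,K,\alpha,\Lambda$ and $n$ fresh labeled samples.
>
> Step 1: Partition the ball of radius $\sqrt{r/\alpha}$ in $\mathbb R^r$ into as few cells of diameter at most $\alpha/\Lambda$ as possible. Its complement is one more cell.
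>
> Step 2: For $x\sim\mathcal N(0,I_p)$, draw a pseudo-label uniformly from the labels of the samples $x_i$ with $\hat B^\top x_i$ in the same cell as $\hat B^\top x$. Use $0$ if there are none. Let $\tilde L_K$ be the resulting adversarial risk.
>
> Step 3: Compute $\hat W$ from the column space of $\hat B$, with $M=1$, by Algorithm 1 (or Algorithm 2 for $\ell_\infty$).
>
> **Return** $\hat f=h\circ P_{\hat W}$, where $h$ minimizes $\tilde L_K(h\circ P_{\hat W})$ up to $\alpha$.

**Corollary 1.** *Let $x\sim\mathcal N(0,I_p)$, and let $y\in[-1,1]$ have conditional law $D_{B^\top x}$ given $x$. Assume that $s\mapsto D_s$ is $\Lambda$-Lipschitz in the Wasserstein distance $\mathsf W_1$, with $\Lambda\ge1$. Let $\ell$ satisfy Assumption 2 and be $1$-Lipschitz in $y$. If $\|\sin\Theta(\hat B,B)\|_F\le\alpha/\Lambda$ and $n\ge(C\Lambda r/\alpha)^{Cr}$, then for every body $K$,*
$$\mathbb E\,L_K(\hat f)\le\inf_fL_K(f)+16\alpha.$$

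The statistical step is a routine plug-in argument. The role of Theorems 1 and 2 is that both the predictor and the final training problem have dimension independent of $p$.

## 5 Discussion

Under any norm-bounded attack, Gaussian multi-index models remain approximately low-dimensional. The hidden subspace must be enlarged, and adversarially trained linear classifiers supply the missing directions.

**Limitations.** The bound for general norms is of tower type, and we do not know whether it can be reduced to that of Theorem 2. The lower bound uses $M=2$, so its input marginal is not exactly Gaussian. We treat scalar predictions, and we do not analyze the running time of the final optimization or the features found by gradient descent.

# Appendix

**Outline.** Sections A and B prove the two lemmas. Sections C and D prove the upper bounds, Section E the lower bounds, and Section F the sample complexity bound.

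## A Proof of Lemma 1

We use three standard results.

- **Kantorovich duality** [14, Theorem 5.10]. For a bounded upper semicontinuous $w$, the supremum of $\int w\,d\pi$ over couplings of $\nu,\nu'$ equals the infimum of $\int u\,d\nu+\int v\,d\nu'$ over bounded continuous $u,v$ with $u(x)+v(x')\ge w(x,x')$. For continuous $w$ on compact spaces, both are attained.
- **Alexandrov's theorem** [14, Theorem 14.25]. At almost every point, a locally semiconcave function has a second-order expansion, and its gradient, restricted to where it exists, is differentiable with the same symmetric Hessian.
- **The area formula** [15, 3.1.8 and 3.2.5]. If $S$ is differentiable relative to a Borel set $E$ at each point of $E$, then $\int_E\gamma(Sx)|\det DS(x)|\,dx\ge\gamma(S(E))$, with equality if $S$ is injective.

**Lemma 3.** *Let $D$ be a body. Let $\pi_0$ be a compactly supported measure on $\{(x,x'):x-x'\in D\}$ whose marginals satisfy $\nu,\nu'\le\gamma$. Then some measure $\pi_1$ on the same set has the same marginals and satisfies*
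$$\int e^{\|x-x'\|^2/8}\,d\pi_1\le1.$$

*Proof.* Let $(v_i)$ be dense in the unit sphere, and put
$$\psi(z)=\sum_i2^{-i}\Big(\langle v_i,z\rangle-\max_{z'\in D}\langle v_i,z'\rangle\Big)_+^3 .$$
This function is convex and $C^2$, and it vanishes exactly on $D$. Let $\pi^N$ be an optimal coupling of $\nu,\nu'$ for the cost $c_N(x-x')$, where $c_N(z)=\|z\|^2+N\psi(z)$. Comparison with $\pi_0$ gives
$$N\int\psi(x-x')\,d\pi^N\le\int\|x-x'\|^2d\pi_0 .$$
Thus any weak limit point as $N\to\infty$ is concentrated on $\{x-x'\in D\}$. All supports lie in one compact set, so it suffices to prove the inequality for each $\pi^N$.

*The transport map.* Duality gives a continuous $\chi$ such that the minimum
$$\varphi(x)=\min_{x'\in\operatorname{supp}\nu'}\,[c_N(x-x')-\chi(x')]$$
is attained at $x'$ whenever $(x,x')\in\operatorname{supp}\pi^N$. The function $\varphi$ is locally semiconcave. Let $E\subseteq\operatorname{supp}\nu$ be a Borel set of full $\nu$-measure on which Alexandrov's theorem applies. Since $\nabla c_N$ is a $C^1$ diffeomorphism, each $x\in E$ is coupled only to
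$$Sx=x-(\nabla c_N)^{-1}(\nabla\varphi(x)).$$

Put $H=\nabla^2c_N(x-Sx)\succ0$. The function $\varphi-c_N(\cdot-Sx)$ is maximized at $x$, so $\nabla^2\varphi(x)\preceq H$. Therefore $DS=H^{-1}(H-\nabla^2\varphi)$ has real nonnegative eigenvalues. By the AM–GM inequality, the midpoint map $\bar Sx=(x+Sx)/2$ satisfies
$$\det D\bar S\ge(\det DS)^{1/2}.$$

*The midpoint map is injective on $E$.* The definition of $\varphi$ gives
$$c_N(x_1-Sx_1)+c_N(x_2-Sx_2)\le c_N(x_1-Sx_2)+c_N(x_2-Sx_1).$$
If $\bar Sx_1=\bar Sx_2$, both arguments on the right equal the average of the two arguments on the left. Strict convexity forces $x_1-Sx_1=x_2-Sx_2$, and hence $x_1=x_2$.

*The volume bound.* Let $q\le\gamma$ be the Lebesgue density of $\nu$. For Borel $E'\subseteq E$,
$$\nu(E')\le\nu'(S(E'))\le\gamma(S(E'))\le\int_{E'}\gamma(Sx)\det DS\,dx.$$
So $q(x)\le\gamma(Sx)\det DS(x)$ almost everywhere on $E$. Also,
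$$\gamma(\bar Sx)=\sqrt{\gamma(x)\gamma(Sx)}\;e^{\|x-Sx\|^2/8}.$$
Combining these facts,
$$1\ge\gamma(\bar S(E))=\int_E\gamma(\bar Sx)\det D\bar S\,dx\ge\int_Eq(x)\,e^{\|x-Sx\|^2/8}\,dx.\qquad\square$$

*Proof of Lemma 1.* Fix a predictor $f$. Let $a(x)$ and $b(x)$ be its maximum and minimum on $x+(K\cap R\mathbb B)$. Both are continuous. Define the upper semicontinuous function
$$w(x,x')=(b(x')-a(x))_+\,\mathbf 1\{x-x'\in2K\}.$$
If $x-x'\in2K$ and $\|x-x'\|\le2R$, then $b(x')\le f((x+x')/2)\le a(x)$.

Take any coupling $\pi$ of $\gamma$ with itself. Let $\pi_0$ be its restriction to the intersection of $\{w>0\}$ with a large ball, and apply Lemma 3 with $D=2K$. Since $\pi_0$ and $\pi_1$ have the same marginals,
$$\int w\,d\pi_0=\int(b(x')-a(x))\,d\pi_1\le2\pi_1(\|x-x'\|>2R)\le2e^{-R^2/2}.$$
Letting the ball grow gives the same bound for $\int w\,d\pi$.

By duality, for each $\xi>0$ there are bounded continuous $u,v$ with
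$$u(x)+v(x')\ge w(x,x'),\qquad\int(u+v)\,d\gamma\le2e^{-R^2/2}+\xi.$$
Since $\inf u+\inf v\ge0$, moving a constant between them lets us assume $u,v\ge0$.

Let $g(z)$ be $\max_{x'\in z+K}(b-v)(x')$, clipped to $[-1,1]$. This is a predictor. If $z\in x+K$, then $x\in z+K$, and every $x'\in z+K$ satisfies $x-x'\in2K$. Hence
$$b(x)-v(x)\le g(z)\le a(x)+u(x).$$
On $[b(x),a(x)]$, the convex function $\ell(\cdot,y)$ is maximized at an endpoint. Using the Lipschitz property and Cauchy–Schwarz,
$$L_K(g)-L_{K\cap R\mathbb B}(f)\le\mathbb E\min\{1,(u+v)(x)\}\le M(2e^{-R^2/2}+\xi)^{1/2}.$$
Let $\xi\to0$ and take the infimum over $f$. $\square$

## B Proof of Lemma 2

We first record the parallel-set estimate, whose proof follows the classical argument behind [11, 12].

**Lemma 4.** *If $O\subseteq\mathbb R^r$ is open, $D\subseteq\mathbb B$ is a body and $0<t\le1$, then*
$$\gamma(O+(1+t)D)\le\gamma(O+D)+3rt.$$

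*Proof.* For a dense sequence $(o_i)$ in $O$ and any $s>0$, we have $O+sD=\bigcup_i(o_i+sD)$. It therefore suffices to treat a finite set of centers.

Assign each $x$ to its nearest center $o_i$ in the norm with unit ball $D$, breaking ties by index. By the triangle inequality, each cell is star-shaped about its center. So the map $\Psi(x)=o_i+(x-o_i)/(1+t)$ is injective. It sends $O+(1+t)D$ into $O+D$, moves each such point by at most $t$, and has Jacobian $(1+t)^{-r}$. Hence
$$\gamma(O+D)\ge\int_{O+(1+t)D}e^{-rt-t\|x\|-t^2/2}\,d\gamma\ge\gamma(O+(1+t)D)-3rt.\qquad\square$$

*Proof of Lemma 2.* Put $\theta=\sqrt\eta$ and $K'=K\cap2R\mathbb B$. Note that $2R\theta\le1$. The hypothesis on $T$ implies that $T$ is the identity on $U$, preserves $U^\perp$, and satisfies $T=TP_W$.

*Step 1: a predictor on $W$.* Fix a predictor $f$, and let $z,z'$ be independent standard Gaussian vectors. Define
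$$T_1=P_U+\sqrt{1-\theta}\,P_\perp T,\qquad\zeta=\sqrt{1-\theta}\,(I-T^2)^{1/2}z,$$
$$F(v)=\mathbb Ef(v+\sqrt\theta P_\perp z'),\qquad g(v)=\mathbb EF(T_1v+\zeta).$$
Then $g=g\circ P_W$. The vector $X=T_1x+\zeta$ has $P_UX=P_Ux$, while $P_\perp X\sim\mathcal N(0,(1-\theta)P_\perp)$ is independent of $(P_Ux,y)$. Thus $(X+\sqrt\theta P_\perp z',y)$ has the law of $(x,y)$.

For a compact set $S$, write $\mathcal G(S)=\mathbb E\max_{s\in S}\ell(F(X+s),y)$. Let $K_0=\{\delta\in K:\|P_W\delta\|\le R\}$. Jensen's inequality gives
$$\mathcal G(K)\le L_K(f),\qquad L_{K_0}(g)\le\mathcal G(T_1K_0).\tag{3}$$

*Step 2: errors in $U^\perp$.* For $e\in U^\perp$, the total variation bound for a Gaussian shift gives $|F(v+e)-F(v)|\le\|e\|/\sqrt\theta$. Define
$$K(s)=(1-\theta)K'+s\Gamma.$$
A point $(1-\theta)\delta_1+\theta P_U\delta_2$ of $K(\theta)$, with $\delta_1,\delta_2\in K'$, differs from a point of $K$ by $\theta P_\perp\delta_2$. Hence
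$$\mathcal G(K(\theta))\le\mathcal G(K)+2R\sqrt\theta.\tag{4}$$

For $\delta\in K_0$, condition (2) gives $T\delta=\delta'+e$ with $\delta'\in K$ and $\|e\|_A\le\eta$. By (F1), $\|\delta'\|\le R+2R\eta\le2R$, so $\delta'\in K'$. Write
$$T_1\delta=\big[(1-\theta)\delta'+\theta P_U\delta'+P_Ue\big]+\big[\theta P_\perp\delta'+P_\perp e-(1-\sqrt{1-\theta})P_\perp T\delta\big].$$
By (F2), the first bracket belongs to $K(\theta+\eta)$. The second lies in $U^\perp$ and has norm at most $3R\theta+\eta\le4R\theta$. Therefore
$$\mathcal G(T_1K_0)\le\mathcal G(K(\theta+\eta))+4R\sqrt\theta.\tag{5}$$

*Step 3: errors in $U$.* Condition on $P_\perp X=w$. For $u\in U$, let $F_s^+(u)$ and $F_s^-(u)$ be the maximum and minimum of $F$ on $u+w+K(s)$. For each level $l$,
$$\{F_s^+>l\}=\{F_0^+>l\}+s\Gamma .$$
Apply Lemma 4 with $D=\theta\Gamma\subseteq\mathbb B$ and $t=\eta/\theta=\theta$, and integrate over $l\in[-1,1]$. Doing the same for $-F$ gives
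$$\int\big[(F^+_{\theta+\eta}-F^+_\theta)+(F^-_\theta-F^-_{\theta+\eta})\big]\,d\gamma_U\le12r\theta.$$
By convexity, the worst loss over $K(s)$ is attained at $F_s^+$ or $F_s^-$. Its increase from $s=\theta$ to $s=\theta+\eta$ is therefore bounded by both $1$ and the integrand above. Cauchy–Schwarz yields
$$\mathcal G(K(\theta+\eta))\le\mathcal G(K(\theta))+M\sqrt{12r\theta}.\tag{6}$$

*Step 4: long perturbations.* Combining (3)–(6),
$$L_{K_0}(g)\le L_K(f)+(6R+4M\sqrt r)\eta^{1/4}=L_K(f)+\alpha/2.$$
Now apply Lemma 1 in the space $W$, to the input $P_Wx$ and the body $P_WK$. The density of $P_Wx$ with respect to $\gamma_W$ is $\rho\circ P_U$, and $(P_WK)\cap R\mathbb B=P_WK_0$. We obtain
$$\inf_hL_K(h\circ P_W)\le L_{K_0}(g)+\sqrt2Me^{-R^2/4}\le L_K(f)+\alpha.\qquad\square$$

## C Proof of Theorem 1

A ball of radius $s$ in dimension $m$ has a $t$-net with at most $(1+2s/t)^m$ points. This gives the dimension bound.

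Write $P_j=P_{V_j}$ and $T=J^{-1}\sum_{j<J}P_j$. Then $P_U\preceq T\preceq P_W$, so it remains to verify (2).

*One round.* Suppose $\delta\in K$ and $\|P_j\delta\|_A\le7R\sqrt r$. Choose $\mu\in\mathcal N_j$ within $\eta/4$ of $P_j\delta$. Since $\beta^{adv}(\mu)\in V_{j+1}$, (1) and (F1) give
$$\operatorname{dist}_A(P_j\delta,K)\le\frac\eta4+\langle\beta^{adv}(\mu),\mu-P_{j+1}\delta\rangle_A\le\frac\eta2+\|(P_{j+1}-P_j)\delta\|.\tag{7}$$
The last step uses $(P_{j+1}-P_j)\delta\in U^\perp$.

*The nets are large enough.* Let $\delta\in K$ with $\|P_W\delta\|\le R$. We claim that $\|A^\top\delta\|<6R\sqrt r$. Otherwise, shrink $\delta$ until equality holds. By (7) with $j=0$, some $\delta'\in K$ satisfies $\|\delta'-P_U\delta\|_A\le2R$. By (F1), $\|\delta'\|\le R+4R^2\le6R^2$. Then (F3) gives
$$6R\sqrt r=\|A^\top\delta\|\le\|A^\top\delta'\|+2R\le5R\sqrt r,$$
which is a contradiction. Consequently $\|P_j\delta\|_A\le6R\sqrt r+R\le7R\sqrt r$ for every $j$.

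*Averaging.* The vectors $(P_{j+1}-P_j)\delta$ are orthogonal, and their squared norms sum to at most $R^2$. Convexity of the distance to $K$, inequality (7) and Cauchy–Schwarz give
$$\operatorname{dist}_A(T\delta,K)\le\frac\eta2+\frac1J\sum_{j<J}\|(P_{j+1}-P_j)\delta\|\le\frac\eta2+\frac R{\sqrt J}\le\eta.$$
Lemma 2 completes the proof. $\square$

## D Proof of Theorem 2

*Counting large rows.* Suppose a column of $A$ has $n\ge1$ entries of magnitude above $t\varepsilon/\sqrt r$. Let $\delta$ be supported on these entries, with matching signs and magnitude $\min\{\varepsilon,n^{-1/2}\}$. Then $\delta\in K\cap\mathbb B$, so (F3) gives
$$\frac t{\sqrt r}\min\{n\varepsilon^2,\sqrt{n\varepsilon^2}\}\le\sqrt r.$$
A row of norm above $t\varepsilon$ has such an entry in some column. Therefore
$$\varepsilon^2\,\#\{l:\|a_l\|>t\varepsilon\}\le r\max\{r/t,\,r^2/t^2\}.$$
Taking $t=r^2/\lambda^2$ and $t=\lambda/R$, we get
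$$\varepsilon^2|I_1|\le\lambda^2,\qquad\varepsilon^2|I_2|\le r^3R^2/\lambda^2.\tag{8}$$

*Dimension.* The rows in $I_2$ lie in a ball of radius $r^2\varepsilon/\lambda^2$. By the covering bound,
$$\dim W\le3r+(1+4r^4R/\lambda^4)^r\le(CMr/\alpha)^{Cr}.$$

*The contraction.* Let $E=I-Q$. The matrix $EA$ vanishes on $I_1$. Its block on $I_2$ has Frobenius norm at most $\lambda$, by (8) and the diameter of the groups. Its block on $I_3$ has operator norm at most $\lambda$. Also, (F1) gives $\sigma_{\min}(A)\ge1/(2R)$. Hence
$$\|EA\|\le2\lambda,\qquad\|EP_U\|\le4R\lambda.$$
Set $T=P_U+P_\perp QP_\perp$. Then $P_U\preceq T\preceq P_W$ and $T-Q=P_UE+P_\perp EP_U$.

Let $\delta\in K$, and suppose $v=P_W\delta$ has norm at most $R$. Since $T\delta=Tv$ and $Q\delta=Qv$,
$$\|T\delta-Q\delta\|_A\le\|A^\top Ev\|+\|EP_Uv\|\le6R^2\lambda.\tag{9}$$

*A nearby attack.* Let $\delta'$ equal $\delta$ on $I_1$, and equal $Q\delta$ on $I_2\cup I_3$. We check that $\delta'\in K$. On $I_2$, its entries are averages of entries of $\delta$. On $I_3$, we have $(Q\delta)_{I_3}=A_{I_3}b$ for some $b$ with $\|b\|\le R/\lambda$. So each entry there has magnitude at most $(\lambda\varepsilon/R)(R/\lambda)=\varepsilon$.

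The difference $\delta'-Q\delta$ is supported on $I_1$ and is orthogonal to the columns of $A$. By (F1) and (8),
$$\|\delta'-Q\delta\|_A\le\varepsilon\sqrt{|I_1|}\le\lambda.$$
Together with (9), this gives $\operatorname{dist}_A(T\delta,K)\le7R^2\lambda=\eta$. Lemma 2 applies. $\square$

## E Lower bound proofs

### E.1 Proof of Theorem 3

Let $\tau_\varepsilon(s)=\operatorname{sign}(s)(|s|-\varepsilon)_+$, applied entrywise to vectors. We construct many means in an $(r-1)$-dimensional subspace whose soft-thresholded versions cannot all be approximated by a small subspace.

*The means.* Put $N=k^{r-2}$. Let $\theta_1,\dots,\theta_N\in\mathbb R^{r-1}$ be the unit vectors $(1,v)/\|(1,v)\|$ with $v\in(k\sqrt r)^{-1}\{0,\dots,k-1\}^{r-2}$. For $i\ne j$, corresponding to $v\ne v'$, Lagrange's identity gives
$$1-\langle\theta_i,\theta_j\rangle^2\ge\frac{\|v-v'\|^2}{(1+\|v\|^2)(1+\|v'\|^2)}\ge\frac1{4rk^2}.$$

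Let $Z\sim\mathcal N(0,1)$, with density $\phi$. Integration by parts gives
$$\kappa:=\mathbb E[\tau_1(Z)\sin(\omega Z)]=-2\phi(1)\,\omega^{-2}\sin\omega+O(\omega^{-3}).$$
Choose $\omega\in[Crk^2,Crk^2+\pi]$ with $|\sin\omega|=1$, and put $\zeta=e^{-\omega^2/(8rk^2)}$. For a large universal $C$,
$$|\kappa|\ge\phi(1)\omega^{-2},\qquad N\zeta\le|\kappa|/4\le1/4.$$

Let $b\sim\mathcal N(0,I_{r-1})$ and $Z_i=\langle b,\theta_i\rangle$. With $t=\langle\theta_i,\theta_j\rangle$,
$$\mathbb E[\sin(\omega Z_i)\mid Z_j]=e^{-\omega^2(1-t^2)/2}\sin(\omega tZ_j).$$
So the matrices $\big(\mathbb E[\sin(\omega Z_i)\tau_1(Z_j)]\big)_{ij}$ and $\big(\mathbb E[\sin(\omega Z_i)\sin(\omega Z_j)]\big)_{ij}$ have off-diagonal entries of magnitude at most $\zeta$. The first has diagonal $\kappa$, and hence least singular value at least $3|\kappa|/4$. The second has diagonal at most $1/2$, and hence norm at most $3/4$.

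Draw independent copies $b_1,\dots,b_{p-1}$ of $b$, and define vectors in $\mathbb R^{p-1}$ by
$$\mu_i=\varepsilon(\langle b_l,\theta_i\rangle)_l,\qquad w_i=\tau_\varepsilon(\mu_i),\qquad s_i=\varepsilon(\sin(\omega\langle b_l,\theta_i\rangle))_l .$$
By the law of large numbers, for all large $p$ there is a realization in which the $b_l$ span $\mathbb R^{r-1}$ and
$$\max_i\|\mu_i\|^2\le2,\qquad\|[s_1,\dots,s_N]\|\le1,\qquad\sigma_{\min}\big((\langle s_i,w_j\rangle)_{ij}\big)\ge|\kappa|/2.$$
Then all $N$ singular values of $[w_1,\dots,w_N]$ are at least $|\kappa|/2$. By the Eckart–Young theorem, every subspace $W'$ of dimension at most $N/2$ satisfies
$$\frac1N\sum_i\big(\|w_i\|^2-\|P_{W'}w_i\|^2\big)\ge\kappa^2/8.\tag{10}$$

*The distribution.* Write $x=(x_0,x')$. Let $x_0\sim\mathcal N(0,1)$, a uniform sign $y$ and $z\sim\mathcal N(0,I_{p-1})$ be independent. Split $\mathbb R$ into $N$ intervals of equal Gaussian mass. When $x_0$ is in interval $i$, set $x'=y\mu_i+z$. Let $U$ be spanned by the $x_0$ axis and the columns of the matrix with rows $b_l$. Since $\cosh2<4$, Assumption 1 holds with $M=2$.

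Let $e(s)$ be the ordinary Bayes risk for predicting $y$ from $y\sqrt s+Z$. For the linear loss, $e(s)=\mathbb P(Z>\sqrt s)$. For the squared loss, the derivative of the minimum mean-square error is minus the expected squared posterior variance [16], so
$$e'(s)=-\tfrac14\,\mathbb E\operatorname{sech}^4(s+\sqrt sZ).$$
In both cases $e'\le-c$ on $(0,2]$.

*Predictors on $W$.* Let $W'$ be the image of $W$ under projection onto the last $p-1$ coordinates. A predictor on $W$ is a function of $(x_0,P_{W'}x')$. The admissible attack $(0,-y(\mu_i-w_i))$ turns $x'$ into $yw_i+z$. Hence
$$\inf_hL_K(h\circ P_W)\ge\frac1N\sum_ie(\|P_{W'}w_i\|^2).$$

*Unrestricted predictors.* On interval $i$, predict $\psi(\langle w_i,x'\rangle)$. Take $\psi=\tanh$ for the squared loss, and $\psi=\tanh(a\,\cdot)$ with $a\to\infty$ for the linear loss. Whenever $\|\delta'\|_\infty\le\varepsilon$,
$$y\langle w_i,x'+\delta'\rangle\ge\langle w_i,\mu_i\rangle-\varepsilon\|w_i\|_1+y\langle w_i,z\rangle=\|w_i\|^2+y\langle w_i,z\rangle.$$
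Both losses decrease in $yt$, so this rule has adversarial risk $e(\|w_i\|^2)$ on task $i$.

To obtain one continuous predictor, multiply by a cutoff in $x_0$ that vanishes at the interval endpoints and equals one at distance at least $\varepsilon$ from them. The cutoff and the attack on $x_0$ matter only when $x_0$ is within $2\varepsilon$ of an endpoint. Therefore
$$\inf_fL_K(f)\le\frac1N\sum_ie(\|w_i\|^2)+2N\varepsilon.$$
By (10), $\mathcal E(W)\ge c\kappa^2/8-2N\varepsilon$. For large $p$, this is at least a universal multiple of $r^{-4}k^{-8}$.

*The consequence.* If $\alpha\le c'r^{-5}$ with $c'$ small, then $k=\lceil2\alpha^{-1/40}\rceil$ makes this lower bound exceed $\alpha$. So dimension at least $\alpha^{-(r-2)/40}$ is necessary. In the same range, Theorem 2 gives dimension at most $\alpha^{-Cr}$. $\square$

### E.2 Proof of Proposition 1

Write $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^n\times\mathbb R^{Cn}$, with $C$ a large integer. Let $v\in\mathbb R^n$ and $w\in\mathbb R^{Cn}$ be the constant positive unit vectors, and put $B=(0,v,w)/\sqrt2$.

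Draw $j$ uniformly from $\{1,\dots,n\}$, and then $z\sim\mathcal N(0,10^4(I_n-e_je_j^\top))$. For an independent $\xi\sim\mathcal N(0,1)$, set
$$x=\xi B+(j,\,z,\,-\langle v,z\rangle w),\qquad y=\operatorname{sign}\xi,\qquad\varepsilon=\frac1{100\sqrt n}.$$
The second summand of $x$ is orthogonal to $B$ and independent of $\xi$.

An unrestricted predictor can read $j$ from the perturbed $x_0$ and use the sign of coordinate $j$ of $x'$, whose clean value is $\xi/\sqrt{2n}$. It fails only if $|\xi|\le\sqrt2/100$. A continuous version has risk at most $0.02$.

Now let $\dim W\le n/100$, and let $W'$ be the image of $W$ in the middle block. By Chebyshev's inequality, for large $C$ the attacker can set $x''=0$ with probability at least $0.99$. A predictor on $W$ then sees only $(j,P_{W'}x')$.

With probability at least $0.98$, we have $\|P_{W'}e_j\|^2\le1/2$. For such $j$, the covariance of $P_{W'}z$ on $W'$ is at least $10^4/2$ times the identity. The signal has norm at most $|\xi|/\sqrt2$, so deleting it changes the conditional law by at most $|\xi|/100$ in total variation.

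Thus $(y,j,P_{W'}x')$ is within total variation $0.03$ of a law in which $y$ is independent of the observation. Under that law, the risk is at least $1/4$. Hence
$$\mathcal E(W)\ge0.25-0.03-0.01-0.02>1/8.\qquad\square$$

## F Proof of Corollary 1

After rotating the columns of $B$, we may assume $\|\hat B-B\|_F\le\sqrt2\alpha/\Lambda$. The number of cells satisfies
$$N\le1+(1+4\Lambda\sqrt r\,\alpha^{-3/2})^r,$$
and the outer cell has probability at most $\alpha$ by Markov's inequality. Let $i(x)$ be the cell containing $\hat B^\top x$. For cell $i$, let $p_i$ be its probability, $\bar D_i$ the true conditional label law, and $\tilde D_i$ the pseudo-label law.

*Approximation error.* Let $x'$ be a conditionally independent copy of $x$ given $i(x)$. Convexity of $\mathsf W_1$ gives
$$\mathbb E\,\mathsf W_1(D_{B^\top x},\bar D_{i(x)})\le\mathbb E\,\mathsf W_1(D_{B^\top x},D_{B^\top x'})\le2\Lambda\|\hat B-B\|_F+\alpha+2\alpha\le6\alpha.$$

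*Sampling error.* Suppose cell $i$ contains $n_i$ samples. Writing $\mathsf W_1$ as the $L^1$ distance between distribution functions gives
$$\mathbb E[\mathsf W_1(\bar D_i,\tilde D_i)\mid n_i]\le2/\sqrt{n_i+1}.$$
Since $\mathbb E(n_i+1)^{-1}\le1/(np_i)$,
$$\sum_ip_i\,\mathbb E\,\mathsf W_1(\bar D_i,\tilde D_i)\le2\sqrt{N/n}\le\alpha.$$
Thus $\Delta=\mathbb E_x\mathsf W_1(D_{B^\top x},\tilde D_{i(x)})$ has expectation at most $7\alpha$ over the sample.

*Conclusion.* The adversarial loss is a maximum of functions that are $1$-Lipschitz in $y$. So $|L_K(f)-\tilde L_K(f)|\le\Delta$ for every $f$. The pseudo-labeled distribution satisfies Assumption 1 for the column space of $\hat B$, with $M=1$. Theorem 1, or Theorem 2 for $\ell_\infty$, then gives
$$L_K(\hat f)\le\tilde L_K(\hat f)+\Delta\le\inf_f\tilde L_K(f)+2\alpha+\Delta\le\inf_fL_K(f)+2\alpha+2\Delta.$$
Taking expectations proves the corollary. $\square$
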